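# Pareto Set Identification With Posterior Sampling as Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** When items are scored on several objectives, Pareto set identification (PSI) asks for those that no other item dominates. The PSIPS algorithm of Kone, Jourdan and Kaufmann solves this problem by posterior sampling, and their main theorem states that its expected sample complexity is asymptotically optimal. We give a short, self-contained proof in both the unstructured and the transductive linear setting. Each of the two learners in PSIPS plays an approximate best response to the past of the other, so the algorithm is a form of fictitious play. The proof needs no regret bound for the posterior sampler and no convexity. We also make explicit three conditions on which the original argument relies, and show that none of them can be dropped.

## 1 INTRODUCTION

A treatment or a hardware design is rarely judged by a single number. When the criteria conflict, a natural goal is to find all undominated options from as few noisy measurements as possible. Kone, Jourdan and Kaufmann (2025), hereafter KJK, proposed the PSIPS algorithm for this task. This paper revisits its analysis. All references to KJK are to the arXiv version of November 2024.

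A set $\mathcal A\subset\mathbb R^h$ of $K$ arms spans $\mathbb R^h$. Pulling $a\in\mathcal A$ returns an independent sample of $\mathcal N(\theta^\top a,\Sigma)$, where $\Sigma\succ0$ is known and $\theta\in\Theta\subseteq\mathbb R^{h\times d}$ is unknown. The answers form a finite set $\mathcal Z\subset\mathbb R^h$. We consider two settings.

- *Unstructured:* $h=K$, $\mathcal A=\mathcal Z$ is the canonical basis, and $\Theta=\mathbb R^{K\times d}$.
- *Structured* (transductive linear): $\Theta$ is bounded and measurable. KJK also assume that it is convex.

**Pareto Set Identification.** Under a parameter $\lambda$, answer $x$ dominates answer $z$ if $\lambda^\top(x-z)$ is nonzero and has nonnegative coordinates. The Pareto set $S^\star(\lambda)$ consists of the undominated answers. We write
$$S^\star=S^\star(\theta),\qquad \mathrm{Alt}(S)=\{\lambda: S^\star(\lambda)\ne S\},\qquad \Lambda^\star=\Theta\cap\mathrm{Alt}(S^\star).$$

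**Notation.** Let $\triangle_K$ be the probability simplex, and let $H(y)=\max_a y_a$ for $y\in\mathbb R^K$. For $x\in\mathbb R^{h\times d}$, define a vector of losses and a norm by
$$\ell(x)=\Big(\tfrac12\|x^\top a\|_{\Sigma^{-1}}^2\Big)_{a\in\mathcal A},\qquad \|x\|=\max_{a\in\mathcal A}\|x^\top a\|_{\Sigma^{-1}},$$
where $\|u\|_P^2=u^\top Pu$. The Frobenius norm is $\|\cdot\|_F$.

**Lower Bound.** An algorithm that errs with probability at most $\delta$ on every instance needs at least $T^\star(\theta)\log\frac1{2.4\delta}$ samples in expectation (Garivier and Kaufmann, 2016; KJK), where
$$T^\star(\theta)^{-1}=\sup_{w\in\triangle_K}\ \inf_{\lambda\in\Lambda^\star}\ \langle w,\ell(\lambda-\theta)\rangle .$$
Theorem 1 of KJK states that PSIPS attains this constant as $\delta\to0$.

### 1.1 Contributions

We give a new proof of that theorem. The only probabilistic inputs are the Azuma–Hoeffding and Chernoff inequalities and Gaussian tail bounds.

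The proof of KJK bounds the regret of both learners. It uses exp-concavity, a recursion for the least-squares estimate, the elliptic potential lemma, self-normalized concentration and several auxiliary martingales. It then treats the stopping rule by splitting $\mathrm{Alt}(S^\star)$ into convex pieces and applying a Gaussian inequality for convex sets. We replace all of this with a comparison of two volumes, a deterministic lemma on fictitious play (proved here), and a $\chi^2$ tail.

The new route also bypasses a step that does not hold as written. In their Appendix D.3.3, KJK derive $\mathbb E e^{-\eta f(\lambda)}\le e^{-\eta\mathbb Ef(\lambda)}$ from the exp-concavity of a loss $f$. Jensen's inequality goes the other way. Exp-concavity gives only the bound $e^{-\eta f(\mathbb E\lambda)}$, and $\mathbb E\lambda$ need not be an alternative.

The original argument relies on three conditions that its statement leaves implicit. We list them in Section 3 and prove in Appendix E that the theorem is false without any one of them. In particular, one subroutine of KJK needs a small correction.

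### 1.2 Related Work

Sampling rules built from two no-regret learners are due to Degenne et al. (2019). Russo (2016) analyzed posterior sampling for pure exploration through Laplace-type estimates, of which our Lemma 5 is a crude version. Li et al. (2024) introduced the posterior-sampling min learner and analyzed it as exponential weights. Kone and Jamieson (2026) carried the approach over to Markov decision processes. The last two works use a vanishing learning rate, whereas that of PSIPS does not vanish.

Fictitious play was introduced by Brown (1951), and Robinson (1951) proved its convergence in zero-sum games. Van der Genugten (2000) and Leslie and Collins (2006) allowed approximate best responses. Our Lemma 2 is a finite-horizon form of these results, proved by the continuous-time argument of Harris (1998) and Hofbauer and Sorin (2006). The view of exponential weights as a smoothed best response is also classical (Fudenberg and Levine, 1995).

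In pure exploration, the closest analysis is that of Liu et al. (2025), who study a different algorithm, Frank–Wolfe self-play, through a continuous-time limit. Our contribution is the reduction of PSIPS to fictitious play, with enough uniformity to control an expected stopping time.

## 2 PSIPS ALGORITHM

We recall the algorithm of KJK. In the unstructured setting, each arm is first pulled once and $\xi=0$. In the structured setting, there are no initial pulls and $\xi>0$.

Let $\mathcal F_t$ be the history before round $t$, and let $N_{t,a}$ count the pulls of $a$ in it, initial pulls included. Set
$$V_t=\xi I_h+\sum_aN_{t,a}aa^\top,\qquad \hat\theta_t=V_t^{-1}\sum aX^\top,\qquad \hat S_t=S^\star(\hat\theta_t),$$
where the second sum runs over past pairs $(a,X)$ of arm and observation. Define the quadratic form
$$Q_t(x)=\tfrac12\|V_t^{1/2}x\Sigma^{-1/2}\|_F^2=\langle N_t,\ell(x)\rangle+\tfrac\xi2\|x\Sigma^{-1/2}\|_F^2. \tag{1}$$
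Round $t$ uses draws $v_t^1,v_t^2,\dots$ which, given $\mathcal F_t$, are i.i.d. with density proportional to $e^{-Q_t}$. Thus $\mathrm{vec}(v_t^m)\sim\mathcal N(0,\Sigma\otimes V_t^{-1})$ and $2Q_t(v_t^m)\sim\chi^2_{hd}$.

### 2.1 The Posterior Sampling Stopping Rule

Given an inflation $c_t=c(t-1,\delta)>0$ and an integer budget $M_t=M(t-1,\delta)\ge2$, both $\mathcal F_t$-measurable, PSIPS stops at
$$\tau_\delta=\inf\big\{t:\ \hat\theta_t+\sqrt{c_t}\,v_t^m\notin\Theta\cap\mathrm{Alt}(\hat S_t)\ \text{ for all } m\le M_t\big\}.$$
A budget $M_t=1$ is also covered if $\log M_t$ is read as $\log 2$ below, since lowering the budget can only decrease $\tau_\delta$.

### 2.2 Game-based Sampling Rule

**Min Learner.** The alternative $\lambda_t$ is the first of the points $\hat\theta_t+\eta_t^{-1/2}v_t^m$ to fall in $\Theta_t\cap\mathrm{Alt}(\hat S_t)$. Given $\mathcal F_t$, its density on that set is proportional to $\exp(-\eta_tQ_t(\lambda-\hat\theta_t))$.

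In the structured setting, $\Theta_t=\Theta$ and $\eta_t$ is a positive constant, whose value does not matter here. In the unstructured setting, $\Theta_t=\{\|\lambda\|<B_t\}$ and $\eta_t=1/(8B_t^2)$. The radius $B_t>0$ is $\mathcal F_t$-measurable, and $B_1$ is any finite constant. The role of $B_t$ is to be an upper confidence bound on
$$b(\theta)=\|\theta\|+\max_{a\in\mathcal A,\ z\in S^\star(\theta)}\|\theta^\top(a-z)\|_{\Sigma^{-1}}.$$
KJK aim at a quantity that is at least as large.

**Max Learner.** AdaHedge (de Rooij et al., 2014) receives the gains $g_t=2\ell(\lambda_t-\hat\theta_t)$. With $G_t=\sum_{s<t}g_s$, $\Delta_1=0$ and $\kappa_t=(\log K)/\Delta_t$, it sets
$$\omega_{t,a}\propto e^{\kappa_tG_{t,a}},\qquad \Delta_{t+1}-\Delta_t=\frac1{\kappa_t}\log\sum_a\omega_{t,a}e^{\kappa_tg_{t,a}}-\langle\omega_t,g_t\rangle.$$
While $\Delta_t=0$, the vector $\omega_t$ is uniform on the maximizers of $G_t$, and the logarithmic term is replaced by $H(G_{t+1})-H(G_t)$.

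The arm $a_t$ is drawn from $\tilde\omega_t=(1-t^{-\alpha})\omega_t+t^{-\alpha}\omega_{\exp}$. Here $\alpha\in(0,1)$, and the support of $\omega_{\exp}\in\triangle_K$ spans $\mathbb R^h$.

The sampling rule does not involve $\delta$, and we let it run forever. If $\Theta_t\cap\mathrm{Alt}(\hat S_t)$ has volume zero, the stopping rule fires almost surely, and we continue the run with $\lambda_t=\hat\theta_t$.

## 3 THEORETICAL GUARANTEES

**Assumptions.** The three conditions mentioned in Section 1.1 are the following.

**(A1) Calibration.** For each $\varepsilon>0$ and all small enough $\delta$,
$$c_t\log M_t\le(1+\varepsilon)\log(1/\delta)+\varepsilon t\qquad\text{for all }t\ge1.$$
This is the hypothesis $\limsup_{\delta\to0}c\log M/\log(1/\delta)\le1$ of KJK, with the dependence on $t$ specified. Their proof also applies it at times $t$ that grow with $1/\delta$. All their calibrations satisfy (A1), as checked in Appendix E.1.

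**(A2) No ties.** The map $S^\star(\cdot)$ is constant near $\theta$.

This follows from the positivity of the gap $\Delta_{\min}$ by which KJK divide in their Appendix D.1. It is automatic when $T^\star(\theta)<\infty$ and $\theta$ is interior to $\Theta$. Hence it is no restriction in the unstructured setting.

**(A3) Valid radius** (unstructured setting only). For some constant $C_0$ and all $t\ge1$,
$$\min\{b(\theta),b(\hat\theta_t)\}\le B_{t+1}\le C_0\Big(1+\|\hat\theta_t\|+\sqrt{\log(t+1)/\min\nolimits_aN_{t,a}}\Big).$$
The upper confidence bound of KJK satisfies (A3). So does their lazily updated version of it, *Estimate and Halve*, once its output is floored at $b(\hat\theta_t)$. Without a floor, that subroutine can freeze at too small a value. Appendix E shows what remains true in that case and what fails.

**Expected Sample Complexity.**

**Theorem 1.** *In both the unstructured and the structured setting, under (A1)–(A3), PSIPS satisfies*
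$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T^\star(\theta).$$

The law of the observations enters only through one tail bound in Lemma 1. The theorem therefore extends to sub-Gaussian observations, as it does in KJK.

**Saddle-point Convergence.** Neither the min learner nor the stopping rule sees sets of volume zero. We therefore work with the closed set
$$\Lambda=\{\lambda:\ \text{every neighborhood of $\lambda$ meets $\Lambda^\star$ in positive volume}\}.$$
It lies in the closure of $\Lambda^\star$, and $\Lambda^\star\setminus\Lambda$ has volume zero. Let $D_n=\inf_{\lambda\in\Lambda}Q_n(\lambda-\hat\theta_n)$, with $\inf\emptyset=+\infty$.

**Theorem 2.** *Under (A2) and (A3), for every $0<\Gamma<T^\star(\theta)^{-1}$,*
$$\sum_{n\ge1}\mathbb P\big(\hat S_n\ne S^\star\ \text{ or }\ D_n<\Gamma n\big)<\infty.$$

The law of $\hat\theta_n+v_n^1$ given $\mathcal F_n$ puts mass at most $\mathbb P(\chi^2_{hd}\ge 2x)$ on $\Lambda^\star$ when $D_n\ge x$. By Borel–Cantelli, Theorem 2 thus also shows that this posterior mass decays almost surely with exponent at least $T^\star(\theta)^{-1}$.

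### 3.1 Proof Sketch

Consider the zero-sum game with payoff $\langle w,\ell(\lambda-\theta)\rangle$. Over $n$ rounds, cumulative payoffs are of order $n$. Both learners play Gibbs distributions of these cumulative payoffs, up to an estimation error $o(n)$. The temperature is $O(\sqrt n\log n)$ for AdaHedge and $O(1)$ for the posterior sampler.

Both temperatures are $o(n)$, so each learner plays an $o(n)$-best response to the past of the other (Lemmas 3 and 5). Any such play attains the value of the game (Lemma 2), which gives Theorem 2.

Once $D_t\ge(1+\varepsilon)c_t\log M_t$, a $\chi^2$ tail shows that each round stops with probability bounded away from zero. This gives Theorem 1.

## 4 PERSPECTIVES

The argument uses little about Pareto sets. In the structured setting, it applies to any measurable answer map that is constant near $\theta$. It also allows $\eta_t=1$ there, so the min learner needs no inflation.

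Because Lemma 2 is proved by compactness, we obtain no explicit second-order term. General fictitious play can converge slowly (Abernethy et al., 2026). A good bound at fixed $\delta$ would therefore have to use more about the two learners than we do.

## References

- J. Abernethy, J. Lazarsfeld and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
- G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.
- R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019.
- S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edition. Wiley, 1971.
- D. Fudenberg and D. K. Levine. Consistency and cautious fictitious play. *Journal of Economic Dynamics and Control*, 1995.
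- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- C. Harris. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*, 1998.
- J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B*, 2006.
- C. Kone and K. Jamieson. Optimal posterior sampling for policy identification in tabular Markov decision processes. *AISTATS*, 2026. arXiv:2605.03921.
- C. Kone, M. Jourdan and E. Kaufmann. Pareto set identification with posterior sampling. *AISTATS*, 2025. arXiv:2411.04939.
- D. S. Leslie and E. J. Collins. Generalised weakened fictitious play. *Games and Economic Behavior*, 2006.
- Z. Li, K. Jamieson and L. Jain. Optimal exploration is no harder than Thompson sampling. *AISTATS*, 2024.
- X. Liu, C. Qin and W. You. Pure exploration via Frank-Wolfe self-play. arXiv:2509.19901, 2025.
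- J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 1951.
- D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.
- B. van der Genugten. A weakened form of fictitious play in two-person zero-sum games. *International Game Theory Review*, 2000.

## A OUTLINE AND NOTATION

Appendices B and C prove Theorem 2, and Appendix D deduces Theorem 1. Appendix E discusses the assumptions and is not used in the proofs.

A statement indexed by a horizon $n$ holds *typically* if its failure probabilities are summable over $n$. The symbols $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds as $n\to\infty$, uniform over rounds $t\le n$. A round is *late* if $\sqrt n+2\le t\le n$. We write $W_t=\sum_{s<t}\omega_s$.

## B CONCENTRATION RESULTS

**Lemma 1.** *There is a constant $R$ such that the following hold typically.*

*(a) For all $t\le n$: $N_t=W_t+o(n)$, $\ Q_t(\hat\theta_t-\theta)=O(\log n)$ and $g_t=O(\log n)$.*

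*(b) For all late $t$: $\hat\theta_t=\theta+o(1)$, $\ \hat S_t=S^\star$, $\ \Theta_t\subseteq\{\|\lambda\|\le R\}$ and $\eta_t\ge1/R$. In the unstructured setting, also $B_t\ge b(\theta)-o(1)$.*

*Proof.* (a) By Azuma–Hoeffding and a union bound, typically $N_t-\sum_{s<t}\tilde\omega_s=O(\sqrt{n\log n})$. Since $\sum_{s\le n}s^{-\alpha}=o(n)$, the first claim follows.

Let $E_{t,a}$ be the sum of the centered observations of arm $a$ before round $t$. Apply a Gaussian tail bound to the first $k$ samples of each arm, with a union bound over $k\le n$. Typically, then, $\|E_{t,a}\|_{\Sigma^{-1}}\le\sqrt{N_{t,a}}\cdot O(\sqrt{\log n})$.

We have $V_t(\hat\theta_t-\theta)=\sum_aaE_{t,a}^\top-\xi\theta$. Moreover $V_t\succeq\xi I_h$, and $N_{t,a}\|a\|^2_{V_t^{-1}}\le1$ because $V_t\succeq N_{t,a}aa^\top$. Hence
$$\sqrt{2Q_t(\hat\theta_t-\theta)}\le\sum_a\|a\|_{V_t^{-1}}\|E_{t,a}\|_{\Sigma^{-1}}+\sqrt\xi\,\|\theta\Sigma^{-1/2}\|_F=O(\sqrt{\log n}).$$
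As $V_t\succeq V_1\succ0$, this gives $\|\hat\theta_t\|=O(\sqrt{\log n})$. The same bound holds for $\|\lambda_t\|$, by (A3) or by the boundedness of $\Theta$. Thus $g_t=O(\log n)$.

(b) In each of the first $\lfloor\sqrt n\rfloor$ rounds, arm $a$ is pulled with conditional probability at least $n^{-\alpha/2}\omega_{\exp,a}$. If $\omega_{\exp,a}>0$, its count stochastically dominates a binomial variable whose mean is of order $n^{(1-\alpha)/2}$. By Chernoff's bound, the count is typically at least half that mean.

So for $t\ge\sqrt n+1$, the smallest eigenvalue of $V_t$ is at least a constant times $n^{(1-\alpha)/2}$, and (a) gives $\hat\theta_t=\theta+o(1)$. The other claims follow from (A2) and (A3), noting that (A2) makes $b$ continuous at $\theta$. ∎

## C SADDLE-POINT CONVERGENCE

### C.1 Approximate Fictitious Play

The following lemma is deterministic.

**Lemma 2.** *Let $\mathcal G\subset\mathbb R^K$ be nonempty, compact and convex. Let $F(w)=\min_{y\in\mathcal G}\langle w,y\rangle$ and $\Gamma<\max_{\triangle_K}F$. There is $\rho>0$ with the following property. Let $n\ge1/\rho$, and let $\omega_t\in\triangle_K$ and $y_t\in\mathcal G$ have partial sums $W_t=\sum_{s<t}\omega_s$ and $Y_t=\sum_{s<t}y_s$. If*
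$$H(Y_t)-\langle\omega_t,Y_t\rangle\le\rho n\quad\text{and}\quad\langle W_t,y_t\rangle-F(W_t)\le\rho n\qquad\text{for all }t\le n,\tag{2}$$
*then $F(W_n)\ge\Gamma n$.*

*Proof.* Suppose not. For each $k$, take a counterexample with $\rho=1/k$ and horizon $n_k\ge k$. On $(0,1]$, define the step functions $\omega^k(u)=\omega_{\lceil un_k\rceil}$ and $y^k(u)=y_{\lceil un_k\rceil}$. Let $W^k$ and $Y^k$ be their primitives vanishing at $0$. These are within $O(1/n_k)$ of $W_{\lceil un_k\rceil}/n_k$ and $Y_{\lceil un_k\rceil}/n_k$. Since $F$ and $H$ are Lipschitz and positively homogeneous, (2) gives
$$\int_0^1\Big(\big[H(Y^k)-\langle\omega^k,Y^k\rangle\big]+\big[\langle W^k,y^k\rangle-F(W^k)\big]\Big)\,du\le O(1/k).$$

Along a subsequence, $\omega^k$ and $y^k$ converge weakly in $L^2$ to some $\omega$ and $y$. These limits take values in the closed convex sets $\triangle_K$ and $\mathcal G$. The primitives converge pointwise and boundedly, hence in $L^2$, to the primitives $W$ and $Y$ of $\omega$ and $y$. The integral therefore passes to the limit. Both brackets are nonnegative, so for almost every $u$,
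$$H(Y(u))=\langle\omega(u),Y(u)\rangle,\qquad F(W(u))=\langle W(u),y(u)\rangle .$$

For almost every such $u$, we also have $W'(u)=\omega(u)$ and $Y'(u)=y(u)$, and the Lipschitz functions $H\circ Y$ and $F\circ W$ are differentiable at $u$. The functions
$$s\mapsto H(Y(s))-\langle\omega(u),Y(s)\rangle\qquad\text{and}\qquad s\mapsto\langle W(s),y(u)\rangle-F(W(s))$$
are nonnegative and vanish at $s=u$, so their derivatives vanish there. That is,
$$(H\circ Y)'(u)=\langle\omega(u),y(u)\rangle=(F\circ W)'(u).$$

Integrating gives $F(W(1))=H(Y(1))$. Since $Y(1)\in\mathcal G$, every $w\in\triangle_K$ satisfies $H(Y(1))\ge\langle w,Y(1)\rangle\ge F(w)$. Hence $F(W(1))\ge\max_{\triangle_K}F>\Gamma$. But the counterexamples give $F(W(1))\le\Gamma$ in the limit, a contradiction. ∎

### C.2 Best Response of the Max Learner

The bound on $\Delta_t$ below is the standard one of de Rooij et al. (2014).

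**Lemma 3.** *If $g_s\in[0,\sigma]^K$ for all $s<t$, then $H(G_t)-\langle\omega_t,G_t\rangle\le\sigma\sqrt{(1+\log K)\,t}$.*

*Proof.* The left side is zero if $\Delta_t=0$. Otherwise $\kappa_t(H(G_t)-G_{t,a})\le\log(1/\omega_{t,a})$ for each $a$. Averaging under $\omega_t$, whose entropy is at most $\log K$, bounds the left side by $(\log K)/\kappa_t=\Delta_t$.

Each increment $e_s=\Delta_{s+1}-\Delta_s$ lies in $[0,\sigma]$. When $\Delta_s>0$, Hoeffding's lemma gives $e_s\le\kappa_s\sigma^2/8$. Hence $\Delta_{s+1}^2-\Delta_s^2=2\Delta_se_s+e_s^2\le\sigma^2(1+\log K)$. Sum over $s<t$. ∎

### C.3 Best Response of the Min Learner

In this subsection $\Lambda\ne\emptyset$. For $w\in\mathbb R_+^K$, let
$$F(w)=\inf_{\lambda\in\Lambda}\langle w,\ell(\lambda-\theta)\rangle .$$
Because $\Lambda$ lies in the closure of $\Lambda^\star$, we have $\sup_{\triangle_K}F\ge T^\star(\theta)^{-1}$.

Set $\Lambda_0=\Lambda$ in the structured setting, and $\Lambda_0=\{\lambda\in\Lambda:\|\lambda\|<b(\theta)\}$ in the unstructured one. In both cases $\Lambda_0$ is bounded. The next lemma is a variant of an observation in Appendix D.2 of KJK.

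**Lemma 4.** *The infimum defining $F(w)$ can be restricted to $\Lambda_0$.*

*Proof.* Only the unstructured setting needs an argument. There $K\ge2$, and $\Lambda$ is a closed cone that does not contain $\theta$, by (A2). So $\theta\neq0$ and $b(\theta)>0$. By scaling, $\Lambda_0$ is dense in $\Lambda\cap\{\|\lambda\|\le b(\theta)\}$.

Now let $\lambda\in\Lambda$ with $\|\lambda\|>b(\theta)$, and put $r=b(\theta)-\|\theta\|$. Some row $i$ satisfies $\|\lambda_i-\theta_i\|_{\Sigma^{-1}}>r$. Choose $j\ne i$, with $j\in S^\star$ if $i\notin S^\star$. Let $\lambda'$ be $\theta$ with row $i$ replaced by $\theta_j$. One of $i,j$ is in $S^\star$, so $\|\theta_j-\theta_i\|_{\Sigma^{-1}}\le r$. Hence $\ell(\lambda'-\theta)\le\ell(\lambda-\theta)$ coordinatewise, and $\|\lambda'\|\le\|\theta\|\le b(\theta)$.

It remains to see that $\lambda'\in\Lambda$. Let $s>0$.

- If $i\in S^\star$, subtract $s$ from each entry of row $i$ of $\lambda'$. Then $j$ strictly beats $i$ on every objective.
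- If $i\notin S^\star$, add $s$ instead. As no arm dominates $j$, arm $i$ then strictly beats each other arm on some objective.

In both cases we obtain an interior point of $\mathrm{Alt}(S^\star)$. Letting $s\to0$ gives $\lambda'\in\Lambda$. ∎

**Lemma 5.** *For each $\rho>0$, typically every late round $t$ satisfies $\lambda_t\in\Lambda$, $\|\lambda_t\|\le R$ and*
$$\langle W_t,\ell(\lambda_t-\theta)\rangle\le F(W_t)+\rho n.\tag{3}$$

*Proof.* Choose finitely many points of $\Lambda_0$ whose images under $\ell(\cdot-\theta)$ form a $\rho/4$-net of the image of $\Lambda_0$, in the sup norm. Around each point, take a closed ball on which $\ell(\cdot-\theta)$ varies by at most $\rho/4$. In the unstructured setting, take these balls inside $\{\|\lambda\|<b(\theta)\}$.

Let $U_1,\dots,U_k$ be the intersections of the balls with $\Lambda^\star$. They do not depend on $n$, and they have positive volume by the definition of $\Lambda$. By Lemma 4 and $\|W_t\|_1\le n$, for each $t\le n$ there is an index $i$ such that
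$$\langle W_t,\ell(\lambda-\theta)\rangle\le F(W_t)+\rho n/2\qquad\text{for all }\lambda\in U_i.$$

Fix a late $t$. The bound on $N_t$ in Lemma 1(a) and the bounds of Lemma 1(b), at this $t$, define an event of $\mathcal F_t$. Condition on $\mathcal F_t$ within that event, and let $n$ be large. Then $\lambda_t$ is drawn from a subset of $\Lambda^\star\cap\{\|\lambda\|\le R\}$ that contains $U_1,\dots,U_k$. In particular $\lambda_t\in\Lambda$ almost surely. Uniformly on this subset, (1) gives
$$Q_t(\lambda-\hat\theta_t)=\langle W_t,\ell(\lambda-\theta)\rangle+o(n).$$

Since $\eta_t\ge1/R$, the density of $\lambda_t$ at any point violating (3) is at most $e^{-\rho n/(4R)}$ times its infimum over $U_i$. That infimum is at most $1/\mathrm{vol}(U_i)$. So (3) fails with conditional probability at most
$$\frac{\mathrm{vol}\{\|\lambda\|\le R\}}{\min_j\mathrm{vol}(U_j)}\;e^{-\rho n/(4R)}.$$
A union bound over $t\le n$ and Lemma 1 conclude the proof. ∎

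### C.4 Proof of Theorem 2

By Lemma 1, typically $\hat S_n=S^\star$. If $\Lambda=\emptyset$, then $D_n=+\infty$ and we are done. Otherwise, enlarge $R$ so that $\Lambda_0\subseteq\{\|\lambda\|\le R\}$. Let $\mathcal G$ be the convex hull of the compact set $\{\ell(\lambda-\theta):\lambda\in\Lambda,\ \|\lambda\|\le R\}$. By Lemma 4, $F(w)=\min_{y\in\mathcal G}\langle w,y\rangle$ on $\mathbb R_+^K$.

Fix $\Gamma'\in(\Gamma,T^\star(\theta)^{-1})$, and let $\rho$ be given by Lemma 2 for $\Gamma'$. Work on the typical events of Lemmas 1 and 5, with $n$ large. Put $y_t=\ell(\lambda_t-\theta)\in\mathcal G$ in late rounds, and let $y_t$ be a fixed point of $\mathcal G$ in the $O(\sqrt n)$ earlier rounds. We check the two inequalities of (2).

- We have $g_t=2y_t+o(1)$ in late rounds and $g_t=O(\log n)$ in earlier ones, so $G_t=2Y_t+o(n)$. Lemma 3 with $\sigma=O(\log n)$ then gives the first inequality.
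- The second inequality is (3) in late rounds. In earlier rounds it holds because $W_t=O(\sqrt n)$.

Lemma 2 yields $F(W_n)\ge\Gamma'n$. As $F$ is Lipschitz, $F(N_n)\ge\Gamma'n-o(n)$. Finally, $\sqrt{Q_n}$ is a norm, so for every $\lambda\in\Lambda$,
$$\sqrt{Q_n(\lambda-\hat\theta_n)}\ge\sqrt{Q_n(\lambda-\theta)}-\sqrt{Q_n(\hat\theta_n-\theta)}\ge\sqrt{F(N_n)}-O(\sqrt{\log n})\ge\sqrt{\Gamma n}.\qquad∎$$

## D ASYMPTOTIC EXPECTED SAMPLE COMPLEXITY

*Proof of Theorem 1.* We may assume $T^\star(\theta)<\infty$. Fix $0<\Gamma<T^\star(\theta)^{-1}$ and $\varepsilon>0$ with $\varepsilon(1+\varepsilon)<\Gamma$. Let
$$p=\inf_{m\in\{2,3,\dots\}}\mathbb P\big(\chi^2_{hd}<2(1+\varepsilon)\log m\big)^m .$$
Each term is positive, and the terms tend to $1$ because $\mathbb P(\chi^2_{hd}\ge2x)=e^{-x+o(x)}$ as $x\to\infty$. Thus $p>0$.

Consider the event
$$\mathcal E_t=\{\hat S_t=S^\star,\ D_t\ge(1+\varepsilon)c_t\log M_t\}\in\mathcal F_t.$$
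On $\mathcal E_t$, a draw with $Q_t(v_t^m)<(1+\varepsilon)\log M_t$ has $Q_t(\sqrt{c_t}\,v_t^m)<D_t$. The point $\hat\theta_t+\sqrt{c_t}\,v_t^m$ is then outside $\Lambda$, and so almost surely outside $\Lambda^\star$. All $M_t$ draws have this property with conditional probability at least $p$. Therefore $\mathbb P(\tau_\delta=t)\ge p\,\mathbb P(\tau_\delta\ge t,\ \mathcal E_t)$, and
$$\mathbb E[\tau_\delta]=\sum_{t\ge1}\mathbb P(\tau_\delta\ge t)\le\frac1p+\sum_{t\ge1}\mathbb P(\mathcal E_t^{\mathsf c}).$$

For small $\delta$, (A1) gives $\Gamma t\ge(1+\varepsilon)c_t\log M_t$ whenever
$$t\ge t_\delta:=\frac{(1+\varepsilon)^2\log(1/\delta)}{\Gamma-\varepsilon(1+\varepsilon)}.$$
Hence
$$\mathbb E[\tau_\delta]\le t_\delta+\frac1p+\sum_{t\ge1}\mathbb P\big(\hat S_t\ne S^\star\text{ or }D_t<\Gamma t\big).$$
The last two terms do not depend on $\delta$, and the sum is finite by Theorem 2. Divide by $\log(1/\delta)$ and let $\delta\to0$. Then let $\varepsilon\to0$ and $\Gamma\uparrow T^\star(\theta)^{-1}$. ∎

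## E ON THE ASSUMPTIONS

Write $L=\log(1/\delta)$.

### E.1 The Choices of KJK

**Calibration.** For each $\varepsilon>0$ and small $\delta$, the formulas in Lemma 2 of KJK give
$$c_t\le1+\varepsilon+C_\varepsilon\log(t+1)/L,\qquad\log M_t\le(1+\varepsilon)L+C_\varepsilon\log(t+1).$$
The product is at most $(1+\varepsilon)^2L+C'_\varepsilon\log^2(t+1)\le(1+\varepsilon)^2L+\varepsilon t+C''_\varepsilon$. This implies (A1).

**Radius.** The confidence bound $\bar B_t=u_t+U_t$ in Algorithm 2 of KJK is a plug-in estimate plus a bonus. Directly from its definition,
$$b(\hat\theta_t)\le\bar B_t\le5\|\hat\theta_t\|+4\sqrt{f_1(t)/\min\nolimits_aN_{t,a}},$$
where their threshold $f_1(t)$ is $O(\log(t+1))$. So $B_{t+1}=\bar B_t$ satisfies (A3).

Estimate and Halve instead outputs the sum of stored copies of $u_t$ and $U_t$, first recorded at round $1$. A copy is overwritten when the new value is at most twice the stored one (in the pseudo-code) or at most half of it (in the text). Under either reading, the output is at most $2\bar B_t$. Flooring it at $b(\hat\theta_t)$ therefore gives (A3).

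Flooring it at $b(\theta)$ also gives (A3), and leaves the run unchanged on the event $\mathcal V=\{B_t\ge b(\theta)\text{ for all }t\ge2\}$ that the confidence bound is valid. So with the unmodified subroutine, Theorem 1 gives $\limsup_{\delta\to0}\mathbb E[\tau_\delta\mathbf 1_{\mathcal V}]/L\le T^\star(\theta)$. The third example below shows that the indicator cannot be removed.

### E.2 No Assumption Can Be Dropped

In each example $\Sigma$ is the identity, $c_t=1$ and $T^\star(\theta)<\infty$, yet $\mathbb E[\tau_\delta]/L\to\infty$. Let $q_t$ be the probability, given $\mathcal F_t$, that one draw $\hat\theta_t+v_t^m$ lies in $\Theta\cap\mathrm{Alt}(\hat S_t)$. For deterministic $M_t$ and $x$,
$$\mathbb P(\tau_\delta=t,\ q_t\ge x)\le e^{-xM_t}.\tag{4}$$
In the unstructured setting with $K=2$ and $d=1$, and with $\bar\Phi$ the standard normal tail,
$$q_t\ge\bar\Phi\Big(|\hat\theta_{t,1}-\hat\theta_{t,2}|\sqrt{N_{t,2}}\Big).\tag{5}$$

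**Without (A1).** Take this two-armed setting with $\theta=(1,0)$ and $M_t=\lceil e^{t^2}/\delta\rceil$. Then $c_t\log M_t/L\to1$ for each fixed $t$. The sequence $\hat\theta_t$ is almost surely bounded. So by (5) there is $C$ such that, with probability at least $1/2$, $q_t\ge e^{-Ct}$ for all $t$. By (4),
$$\mathbb P(\tau_\delta=\infty)\ge\tfrac12-\sum_t\exp(-e^{t^2-Ct}/\delta),$$
which is positive for small $\delta$.

**Without (A2).** Take $h=1$, $d=2$, $\mathcal A=\{1\}$, $\mathcal Z=\{0,1\}$, $\xi=1$ and $M_t=\lceil1/\delta\rceil$. Let $\Theta=[-1,1]\times[0,1]$ and $\theta=(1/2,0)$. Then $S^\star=\{1\}$, $T^\star(\theta)=8$ and $V_t=t$.

Let $n=\lceil L^3\rceil$. The second coordinate of $t\hat\theta_t$ is a centered Gaussian random walk. By the Sparre Andersen theorem (Feller, 1971, Chapter XII), it stays negative for its first $n$ steps with probability $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. Also, for a suitable $C$, outside an event of probability $1/n$ we have $t\|\hat\theta_t-\theta\|^2\le C\log n$ for all $t\le n$.

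When both properties hold, $0\in\hat S_t$ for all $t\le n$. The square $\theta+(0,\frac1{2\sqrt t})^2$ then lies in $\Theta\cap\mathrm{Alt}(\hat S_t)$, which gives $q_t\ge n^{-C'}$ for a constant $C'$. By (4), $\mathbb P(\tau_\delta>n)\ge1/(4\sqrt n)$ for small $\delta$. Hence $\mathbb E[\tau_\delta]\ge L^{3/2}/4$.

**Without (A3).** Take the two-armed setting with $\theta=(m,0)$, $M_t=\lceil1/\delta\rceil$ and the unmodified Estimate and Halve, under either reading. Let $\mathcal B$ be the event that both initial observations lie in $[-1,1]$, that $a_1=1$, and that all running averages of each arm's later noise lie in $[-C,C]$. For a suitable absolute constant $C\ge1$, we have $\mathbb P(\mathcal B)>0$ for every $m$.

On $\mathcal B$, the values stored at round $1$ are bounded independently of $m$. For $t\ge2$,
$$m/2-C\le\hat\theta_{t,1}\le m+C,\qquad|\hat\theta_{t,2}|\le C.$$
Fix $m$ large. Since $u_t\ge|\hat\theta_{t,1}|$ and $U_t\ge|\hat\theta_{t,1}-\hat\theta_{t,2}|$, the stored values never change. So for $t\ge2$, $\|\lambda_t\|$ is bounded independently of $m$, the gains are bounded, and $g_{t,1}\ge g_{t,2}+1$.

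Lemma 3 now gives $\omega_{t,2}\to0$. Almost surely on $\mathcal B$, therefore, $N_{t,2}/t\to0$, and $t^{-1}\log q_t\to0$ by (5). For any fixed $x>0$, it follows that $\min_{t\le xL}q_t\ge\sqrt\delta$ for all small enough $\delta$, almost surely on $\mathcal B$. Then (4) gives $\mathbb P(\mathcal B,\ \tau_\delta\le xL)\to0$. Thus $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/L\ge x\,\mathbb P(\mathcal B)$ for every $x$.
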